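# Approximating Unique Games with $k$ Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far apart the optimal values of two Unique Games instances, or more generally two binary constraint satisfaction problems, can be when the instances satisfy the same sentences of $k$-variable counting logic. Instances are encoded on their $N$ vertex–label pairs. For $N^{1/3}\le k\le N$, we prove that the largest possible ratio is $(N/k)^{1/4+o(1)}$ as $N/k\to\infty$. The upper bound holds for all constraint graphs, weights and completeness values. The examples attaining it exist for every $k\ge2$, so fixed point logic with counting cannot approximate Unique Games within a factor of $N^{1/4}/\log N$. For satisfiable free games on $q$ labels, we find the exponent at every $k\ge 2$: the ratio is at most $q^{1/(k-1)}$, and this is attained up to a factor of $O(\log q)$ when $q$ is a power of $2^{k-1}$.

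## 1 Introduction

Tucker-Foltz [15] showed unconditionally that no algorithm definable in *fixed point logic with counting (FPC)* approximates UniqueGames within a constant factor. For each $k$ and $\alpha$, the proof builds two instances that the $k$-variable counting logic $C^k$ cannot tell apart, although one optimum is less than $\alpha$ times the other. These instances have size $2^{\Omega(k^2)}$.

In this paper we ask how far that theorem can be strengthened. Let $\rho_k(N)$ be the largest ratio between the optima of two $C^k$-equivalent instances with at most $N$ vertex–label pairs. Our main result (Corollary 4.8) is that
$$\rho_k(N)=(N/k)^{1/4+o(1)}\qquad\text{for }N^{1/3}\le k\le N,\text{ as }N/k\to\infty .$$
Thus, for small $\alpha$ and $N\ge\alpha^{-6}$, an $\alpha$-approximation in infinitary counting logic takes $\alpha^{4+o(1)}N$ variables.

Section 3 gives the examples. They keep the random bundles of constraints from [15] but do not need large girth. They work for all $k\ge2$, and improve the FPC-inapproximability factor from a constant to $N^{1/4}/\log N$ (Theorem 3.6).

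Section 4 proves the harder half: for $k\ge N^{1/3}$, *no* pair of instances does better (Theorem 4.7). Previous algorithms reach the exponent $1/4$ for this problem only on random constraint graphs. Our argument has no such restriction. It also gives a worst-case guarantee for the Sherali–Adams hierarchy on satisfiable instances, in the same range of $k$ (Theorem 4.9).

For smaller $k$ we do not prove that $1/4$ is optimal. We do settle every $k\ge2$ for satisfiable free games, where the ratio is $q^{1/(k-1)}$ up to a logarithmic factor, for $q$ a power of $2^{k-1}$ (Theorems 3.3 and 4.3).

## 2 Preliminaries

Logarithms are natural unless a base is shown. We call the unknowns of an instance *vertices*, and keep the word *variable* for logic.

### 2.1 Finite structures for binary CSPs

A *2-CSP instance* $I$ has $n$ vertices and $q$ labels. Let $\Omega$ be the set of its $N=nq$ vertex–label pairs, and write $y\sim y'$ if $y$ and $y'$ belong to the same vertex. The constraints are given by a symmetric function $w:\Omega^2\to\mathbb R_{\ge0}$ that vanishes on $\sim$. A *labelling* is a set $X\subseteq\Omega$ with one element from each vertex. Its value is $\sum_{y,y'\in X}w(y,y')$, and $\mathrm{opt}(I)$ is the largest value. Each constraint is counted twice, which does not affect ratios.

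The *label-extended structure* $\mathcal L(I)$ has universe $\Omega$, the relation $\sim$, and a binary relation for each nonzero value of $w$. When $w$ is $0/1$-valued this vocabulary is fixed, so a single FPC sentence can handle growing $q$.

In UniqueGames each constraint is a permutation of the labels. In GroupUniqueGames the labels form an Abelian group and the permutations are translations. A *free game* is a 2-CSP whose vertices are split into two sides, marked by a unary relation, with one unit-weight constraint (a set of accepted label pairs) between every two vertices on opposite sides, and no others.

In [15] the universe is instead the set of vertices, and each permutation has its own relation symbol. For a GroupUniqueGames instance $U$, the *label-lifted instance* $\mathcal G(U)$ in that encoding has $N$ vertices $x_v^a$. For each equation $x_u-x_v=z$ of $U$ and all labels $a,a'$, it has the equation $(x_u^a-a)-(x_v^{a'}-a')=z$. The maximum fraction of satisfiable constraints is the same in $U$ and $\mathcal G(U)$ [15, Lemma 4.1.1].

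### 2.2 Counting logic

Two structures are $C^k$-equivalent, written $\equiv_{C^k}$, exactly when Duplicator wins the $k$-pebble bijective game on them [9]. For each FPC-definable algorithm there is a $k$ such that it returns the same number on $C^k$-equivalent inputs [15, Secs. 2.2–2.3].

Let $\rho_k(n,q)$ be the supremum of $\mathrm{opt}(I_1)/\mathrm{opt}(I_2)$ over nonzero instances with $n$ vertices and $q$ labels such that $\mathcal L(I_1)\equiv_{C^k}\mathcal L(I_2)$. Let $\rho_k(N)$ be its maximum over $nq\le N$. This is the best approximation factor available in infinitary $C^k$, which can return the least optimum in the equivalence class of its input. For $n\ge k$ and $q\ge2$, put
$$\Gamma=\exp\left(\frac{\log(n/k)\,\log q}{\log(n/k)+\log q}\right)\le (N/k)^{1/4}.$$

The *type* of a tuple of length at most $k$ is the set of $C^k$ formulas it satisfies. We use one standard fact: tuples of the same type and of length less than $k$ have equally many one-element extensions of each type.

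Given a tuple $W$ of *parameters*, a function of $\bar y$ is *invariant over $W$* if it depends only on the type of $W\bar y$. Here $W\bar y$ will always have length at most $k$. By the fact above:

- Products of invariant functions are invariant, and so are sums over a coordinate.
- An invariant function can be read on any $C^k$-equivalent structure, using parameters of the same type, and these sums keep their values.
- Each coordinate of a uniformly random tuple of a given type is uniform in its own type.

### 2.3 Earlier work

Definable inapproximability begins with Atserias and Dawar [1]. After [15], Tucker-Foltz [16] obtained a $(\frac12,\frac13+\delta)$ gap for UniqueGames in FPC, and Dawar and Molnár [8] proved that satisfiable 2-to-2 games cannot be separated in FPC from those of value $\delta$. These results concern constant gaps, as does the recently announced proof of the Unique Games Conjecture [13].

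For growing $q$, Charikar, Hajiaghayi and Karloff [5] give an $O(N^{1/3})$-approximation. The exponent $1/4$ comes from the log-density method of Bhaskara et al. [4] for Densest Subgraph, where matching hierarchy lower bounds are known [6, 10]. Chlamtáč et al. [7] reach $N^{1/4+\varepsilon}$ for 2-CSPs on random constraint graphs, and give a sum-of-squares gap of $N^{1/8-\varepsilon}$ for projection games. For dense instances, Manurangsi and Raghavendra [12] show that $k$ rounds of Sherali–Adams give a factor of $q^{O(1/k)}$, which is tight up to logarithmic factors in the exponent.

We borrow caterpillars from [4], conditioning and independent rounding from [2, 12], and the idea of decoding from a random subset from Katz and Trevisan [11]. Lemma 3.5 is a width argument in the style of [3, 14].

## 3 Indistinguishable instances

### 3.1 Bundles of constraints

Let $q=2^m$ and $R=2^r$. Take a simple graph $H$ on $n$ vertices, with a surjective linear map $P_e:\mathbb F_2^m\to\mathbb F_2^r$ and a vector $b_e\in\mathbb F_2^r$ for each edge. Following [15], the GroupUniqueGames instance $U_2$ has, on each edge $e=uv$, the *bundle* of constraints
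$$\{x_u+x_v=z \mid P_ez=b_e\}.$$
The instance $U_1$ is defined in the same way with every $b_e=0$. A labelling satisfies one constraint of the bundle if $P_e(x_u+x_v)=b_e$, and none otherwise. We may therefore also view the bundle as a single 2-CSP constraint.

**Lemma 3.1.** *Some labelling satisfies all bundles of $U_1$. For some choice of $b$, no labelling satisfies more than $2|E(H)|/R+mn$ bundles of $U_2$.*

*Proof.* For $U_1$, use the zero labelling. For uniformly random $b$, the number $Y$ of bundles satisfied by a fixed labelling has $\mathbb E\,2^Y=(1+1/R)^{|E(H)|}\le2^{2|E(H)|/R}$. Apply Markov's inequality and a union bound over the $2^{mn}$ labellings. ∎

A *$k$-strategy* is a nonempty family of partial labellings, each on at most $k$ vertices, with three properties. It is closed under restriction. Each member on fewer than $k$ vertices extends within the family to any further vertex. Each member satisfies all bundles of $U_2$ inside its domain.

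**Lemma 3.2.** *If a $k$-strategy exists, then $\mathcal L(U_1)\equiv_{C^k}\mathcal L(U_2)$ and $\mathcal G(U_1)\equiv_{C^k}\mathcal G(U_2)$.*

*Proof.* Duplicator maintains a member $x$ of the family on the pebbled vertices of $H$. When a pebble pair is lifted, Duplicator restricts $x$, chooses an extension to each vertex $v$ separately, and plays $(v,a)\mapsto(v,a+x_v)$. The extension to the vertex that Spoiler picks is kept. For adjacent pebbled vertices $P_e(x_u+x_v)=b_e$, so for all $z,a,a'$,
$$P_e(z+a+a')=0\iff P_e\big(z+(a+x_u)+(a'+x_v)\big)=b_e .$$
This says that the constraints of $\mathcal G$ are preserved. The case $z=0$ gives the edges of $\mathcal L$. ∎

### 3.2 The case of free games

The two-variable lower bound of [15, Theorem 4.2.1] fails for three variables, which can decide whether a unique game is satisfiable. With bundles, it extends to every $k$ at the price of a root.

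**Theorem 3.3.** *Let $k\ge2$ and let $q>1$ be a power of $2^{k-1}$. There are $C^k$-equivalent free games on $q$ labels such that the first is satisfiable, while at most a $4q^{-1/(k-1)}\log_2q$ fraction of the constraints of the second can be satisfied.*

*Proof.* Let $R=q^{1/(k-1)}$, and let $H$ be the complete bipartite graph on two copies of $\mathbb F_R$. The labels are the polynomials over $\mathbb F_R$ of degree at most $k-2$, and $P_{uv}$ is evaluation at $u+v$.

Take all partial labellings on at most $k$ vertices that satisfy the bundles inside their domains. Extending one to a new vertex prescribes the value of a polynomial at no more than $k-1$ distinct points. This is always possible, so we have a $k$-strategy. By Lemma 3.1, we can arrange that at most $2R+2Rm\le4Rm$ of the $R^2$ bundles are satisfiable at once. ∎

### 3.3 Polynomial FPC-inapproximability of UniqueGames

Fix $k,m\ge2$, $r\ge1$ and an integer $2\le M\le q$. Put $\xi=\log M/\log q$, and assume
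$$mR^{1+\xi}\le2^{-12}M. \tag{1}$$
Define $d=mR$, $T=8km$ and $n=2TM$.

A *flow* assigns a vector $c_e\in\mathbb F_2^r$ to each edge. Its *size* is the number of edges with $c_e\ne0$. Its *boundary* is the function $\partial c(v)=\sum_{e\ni v}P_e^\top c_e$ on the vertices.

**Lemma 3.4.** *There is a simple graph $H$ on $n$ vertices, with between $dn/2$ and $dn$ edges, and there are maps $P_e$, such that:*

1. *no nonzero flow of size at most $T$ has zero boundary;*
2. *no flow of size in $(T/2,T]$ has its boundary supported on at most $k$ vertices.*

*Proof.* See Appendix A. ∎

**Lemma 3.5.** *For this $H$ and every $b$, there is a $k$-strategy.*

*Proof.* For a set $S$ of at most $k$ vertices, let $\mathcal F_S$ consist of the flows of size at most $T/2$ with boundary supported in $S$. It is a subspace by property 2, and $\partial$ is injective on it by property 1. Call a labelling $x$ of $S$ *admissible* if
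$$\langle\partial c,x\rangle=\langle c,b\rangle\qquad\text{for all }c\in\mathcal F_S.$$
The empty labelling is admissible, and so are restrictions of admissible labellings. Flows on single edges show that an admissible labelling satisfies the bundles inside $S$.

Now let $S\subseteq S'$ with $|S'|\le k$. Consider the functional $\partial c\mapsto\langle c,b\rangle$ on $\partial\mathcal F_{S'}$, and the functional $\langle\cdot,x\rangle$ on vectors supported in $S$. They agree on the intersection of their domains, which is $\partial\mathcal F_S$. A common linear extension is an admissible labelling of $S'$ extending $x$. ∎

Lemma 3.1 now gives $\mathrm{opt}(U_1)/\mathrm{opt}(U_2)\ge(dn/2)/(3mn)=R/6$. It remains to choose parameters.

**Theorem 3.6.** *Let $k\ge2$. The following hold with absolute constants.*

1. *For $0<\alpha\le\frac12$, there are GroupUniqueGames instances with*
$$q=O(\alpha^{-2}\log\tfrac1\alpha),\qquad N=O(k\,\alpha^{-4}\log^3\tfrac1\alpha),\qquad \mathrm{opt}(U_2)<\alpha\,\mathrm{opt}(U_1),$$
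*such that $\mathcal L(U_1)\equiv_{C^k}\mathcal L(U_2)$ and $\mathcal G(U_1)\equiv_{C^k}\mathcal G(U_2)$. In particular, no FPC-definable algorithm approximates UniqueGames on label-extended structures within a factor of $N^{1/4}/\log N$ for all large $N$.*
2. *If $q\ge2$ is a power of two and $k\le n\le kq$, then $\rho_k(n,q)=\Omega(\Gamma/\log^2q)$.*

*Proof.* For part 1, let $R$ be the least power of two above $6/\alpha$. Take $M=q$, with $m\ge2$ least such that (1) holds. Then $q=O(R^2\log R)$ and $N=16kmq^2$. For fixed $k$ the ratio is $\Omega(N^{1/4}/\log^{3/4}N)$.

For part 2, we may assume $n/k\ge2^{19}m^2$, since $\Gamma\le n/k$ and $\rho_k\ge1$. Take $M=\lfloor n/(16km)\rfloor$ and pad with isolated vertices. Put $\xi'=\log(n/k)/\log q\in[\xi,1]$, so that $\Gamma=(n/k)^{1/(1+\xi')}$. Let $R$ be the largest power of two not exceeding $(n/(2^{17}km^2))^{1/(1+\xi')}$. Then (1) holds and $R\ge\Gamma/(2^{18}m^2)$. ∎

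## 4 Limits on indistinguishability

Fix $k\ge2$ and equivalent structures $\mathbb A=\mathcal L(I_1)\equiv_{C^k}\mathbb B=\mathcal L(I_2)$. Scale the weights so that $\mathrm{opt}(I_1)=1$. Write $\mathrm{opt}(I_2)=1/g$ and $\gamma=\log g$. We want to bound $g$.

Let $X$ be an optimal labelling of $I_1$. The restriction $Q$ of $w$ to $X\times X$ is a symmetric probability distribution. Let $\pi$ be its marginal.

### 4.1 Two ways of rounding

For a distribution $\mu$ on tuples of $\mathbb A$, let $\bar\mu$ be its average over each type over $W$. Define
$$\Delta_W(\mu)=D(\mu\,\|\,\bar\mu),$$
where $D$ is relative entropy. This measures how poorly $\mu$ can be described using the parameters $W$.

If $f\ge0$ is invariant and has total mass at most 1, then $D(\mu\|f)=D(\mu\|\bar\mu)+D(\bar\mu\|f)\ge\Delta_W(\mu)$. Averaging commutes with taking marginals. Hence neither adding parameters nor taking a marginal increases $\Delta$.

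For $\mu$ supported on $X$ and $|W|\le k-2$, put
$$\beta(y)=\sum_{y'\sim y}\bar\mu(y'),\qquad\theta_\mu=\bar\mu/\beta,\qquad h_W(\mu)=-\mathbb E_\mu\log\theta_\mu,$$
with $0/0=0$. As $\theta_\mu$ is invariant, $h_W(\mu)$ is the conditional entropy of the label given the vertex under $\bar\mu$. Also $\Delta_W(\mu)-h_W(\mu)=\mathbb E_\mu\log(\mu/\beta)\ge0$, because $\beta$ sums to 1 on $X$. Therefore
$$0\le h_W(\mu)\le\min\{\Delta_W(\mu),\log q\}. \tag{2}$$

**Lemma 4.1.** *If $|W|\le k-2$, then $\gamma+\Delta_W(Q)\le2h_W(\pi)$. In particular, $g\le q$.*

*Proof.* Read $\theta=\theta_\pi$ on $\mathbb B$. It sums to at most 1 on each vertex, so the vertices can choose labels independently with at least these probabilities. The expected value is at least $\sum w(y,y')\theta(y)\theta(y')$, which we may evaluate in $\mathbb A$. By Jensen's inequality,
$$-\gamma\ge\mathbb E_{\bar Q}\log\frac{w(y,y')\theta(y)\theta(y')}{\bar Q(y,y')}=\Delta_W(Q)-2h_W(\pi).$$
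For the equality, the integrand is invariant, so $\bar Q$ may be replaced by $Q$, and $w=Q$ on the support of $Q$. Finally, $\Delta_W(Q)\ge\Delta_W(\pi)\ge h_W(\pi)$ gives $\gamma\le\log q$. ∎

The second rounding copies pieces of $X$ into $\mathbb B$. A *star* is a pair $(F,F')$ of subsets of $X$ with $|F|\le k-2$. The set $F'$ may be large. A *packing* gives weights $\omega\ge0$ to nonempty stars so that, for each $y\in X$, the stars with $y\in F\cup F'$ have total weight at most 1.

**Lemma 4.2.** *Every packing satisfies $\sum\omega(F,F')\,Q(F\times F')\le64/g$.*

*Proof.* We first bound collisions. Let $W$ in $\mathbb A$ and $W'$ in $\mathbb B$ have the same type and length at most $k-2$. For $y\in X$, choose $z_y$ uniformly so that $W'z_y$ has the type of $Wy$. We claim that, for every vertex $v$ of $\mathbb B$,
$$\sum_{y\in X}\Pr[z_y\in v]=1. \tag{3}$$
The type of an element determines how many elements of each type its vertex contains. So the vertices fall into families, with identical type counts within a family and no shared type between families. If the family of $v$ has $f$ vertices in $\mathbb A$, then each of their $f$ elements in $X$ contributes $1/f$ to (3). All other elements contribute zero.

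Now activate each star independently with probability $\omega/8$. An active star *proposes* the elements of a uniformly random tuple $F^*$ of $\mathbb B$ with the type of $F$. For each $y\in F'\setminus F$, independently with probability $\frac14$, it also proposes a uniformly random $z$ such that $F^*z$ has the type of $Fy$. A vertex receiving exactly one proposal accepts it. Other vertices are labelled arbitrarily.

Fix a star and $(x,y)\in F\times F'$ with $Q(x,y)>0$. With probability at least $\omega/32$, it proposes images of both $x$ and $y$, and these form a pair of weight $Q(x,y)$. Condition on this event, on $F^*$, and on the two images.

By (3) without parameters, other stars hit each of the two vertices with probability at most $\frac18$. Within the star, nothing collides with an element of $F^*$, because types preserve $\not\sim$. By (3) with parameters $F$, another proposal of the star collides with the image of $y$ with probability at most $\frac14$. So both images are accepted with probability at least $\frac12$. Summing over stars and pairs proves the lemma. ∎

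### 4.2 The case of free games

**Theorem 4.3.** *If $I_1$ is a satisfiable free game, then $g\le q^{1/(k-1)}$.*

*Proof.* Let $\pi_1,\pi_2$ be uniform on the two sides of $X$. Since the sides are marked, Lemma 4.1 reads
$$\gamma+\Delta_W(\pi_1\otimes\pi_2)\le h_W(\pi_1)+h_W(\pi_2).$$
Conditioning an invariant distribution on a coordinate $z$ gives a distribution invariant over $Wz$. The chain rule therefore gives
$$\Delta_W(\pi_1\otimes\pi_2)\ge\Delta_W(\pi_2)+\mathbb E_{z\sim\pi_2}\Delta_{Wz}(\pi_1).$$
With (2), we obtain $\gamma\le h_W(\pi_1)-\mathbb E_z\Delta_{Wz}(\pi_1)$.

Let $W$ consist of $j$ independent samples from $\pi_2$, and sum over $j=0,\dots,k-2$. By (2), the sum telescopes to at most $h_\emptyset(\pi_1)\le\log q$. ∎

### 4.3 General instances

Here is the idea. On a random constraint graph, one can find a caterpillar through a typical vertex with its other leaves in a given random set. A general graph need not have this property. However, if $g$ is large, Lemma 4.2 forces the graph *satisfied by $X$* to expand at small scales, and this is enough.

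We choose parameters so that a few more barely help to describe $X$. The leaves of a random caterpillar then carry almost independent information. Lemma 4.1 limits the information carried by each edge, and comparing the two counts bounds $g$.

We write $p(Y\mid V)$ for the conditional probability of the observed value of $Y$ given the observed value of $V$, and $p(Y)$ for its unconditional probability. Assume $k\ge3$.

**Lemma 4.4.** *Let $(V,V')\sim Q$, and let $Y$ be a finite random variable independent of $V'$ given $V$. For $1/g\le\tau\le1$, with probability at least $1-129\tau$,*
$$p(Y\mid V')\le\frac1{\tau g}\max\left\{p(Y\mid V),\ \frac{n\,p(Y)}{\tau(k-2)}\right\}.$$

*Proof.* On the support of $\pi$, put
$$f_y(x)=\Pr[Y=y\mid V=x],\qquad f'_y(x)=\Pr[Y=y\mid V'=x],$$
$$G_y(x)=\max\left\{f_y(x),\ \frac{n\Pr[Y=y]}{\tau(k-2)}\right\}.$$
Let $X_0=\{x\mid\pi(x)\ge\tau/n\}$. Since $\sum_x\pi(x)f_y(x)=\Pr[Y=y]$, we have $\sum_{x\in X_0}f_y(x)/G_y(x)\le k-2$.

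Hence there is a random set $B_y\subseteq X_0$, always of size at most $k-2$, that contains each $x\in X_0$ with probability $f_y(x)/G_y(x)$. To obtain it, lay intervals of these lengths end to end and select those meeting a random translate of $\mathbb Z$.

For each $y$ and $\zeta\in(0,1]$, give weight $d\zeta/2$ to the star
$$F=\{x\in B_y\mid G_y(x)\ge\zeta\},\qquad F'=\{x\mid f'_y(x)\ge\zeta\},$$
averaged over $B_y$. The total weight at $x$ is at most $\frac12\sum_y(f_y(x)+f'_y(x))=1$, so this is a packing. Lemma 4.2 gives
$$\mathbb E\left[\mathbf 1_{V\in X_0}\min\{1,\ f'_Y(V')/G_Y(V)\}\right]\le128/g.$$
Apply Markov's inequality, and note that $\Pr[V\notin X_0]\le\tau$. ∎

For an integer $t\ge2$ and $0\le\eta\le t$, the *$(t,\eta)$-caterpillar* consists of a path $V_0,\dots,V_a$, where $a=\lfloor t\eta\rfloor$, and leaves $Z_1,\dots,Z_t$. The leaf $Z_i$ is attached to $V_{\lfloor i\eta\rfloor}$. Map this tree randomly into $X$ as a tree-indexed Markov chain in which every edge has law $Q$. We use the same letters for the images.

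**Lemma 4.5.** *For each $t$ there is $\tau\in(0,1)$ with the following property. Suppose that $\tau g\ge1$ and that an integer $s\ge1$ satisfies*
$$s(k-2)g\ge2n/\tau^3,\qquad(\tau g)^{1+\eta}\ge2n/(\tau s). \tag{4}$$
*Then for each $j\le t$ there is a random set $S\subseteq X$ of size at most $ts$ such that:*

1. *$S$ contains $Z_1,\dots,Z_{j-1}$, and is independent of $Z_j$ given these;*
2. *the law of $(Z_j,S)$ is within total variation distance $1/t$ of the product of its marginals.*

*Proof.* See Appendix B. ∎

**Proposition 4.6.** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon$ such that, if $q\ge2$ and $N^{1/5}\le k\le n$, then*
$$g\le c_\varepsilon(N/k)^\varepsilon\max\{\Gamma,\ n/k^2\}.$$

*Proof.* Put $\nu=\log(n/k)$, $\ell=\log q$ and $L=\nu+\ell$. Then $k\ge e^{L/4}$, and $\gamma\le\ell$ by Lemma 4.1. We may assume that $L$ is large in terms of $\varepsilon$, that $\gamma\ge\varepsilon L$, and that $g\ge e^{\varepsilon L}n/k^2$. Set
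$$t=\lceil8/\varepsilon\rceil,\qquad\eta=\max\{0,\nu/\gamma-1\}+1/t,\qquad s=\lfloor k/L^2\rfloor.$$
Then $\eta\le t$ and $g^{1+\eta}\ge(n/k)g^{1/t}$. The hypotheses of Lemma 4.5 therefore hold for large $L$.

*Choosing the parameters.* Let $W_0$ list the fewer than $s$ elements with $\pi(x)>1/s$. The function
$$u=\tfrac12(1/N+\pi\mathbf 1_{W_0})$$
on $\Omega$ is invariant over $W_0$, has mass at most 1, and satisfies $\pi\le(2N/s)u$. So $\Delta_{W_0}(\pi)\le\Lambda$, where
$$\Lambda=\log(4N/s)=L+O(\log L).$$

Starting from $W_0$, add at most $ts$ parameters whenever doing so lowers $\Delta(\pi)$ by more than 1. This happens at most $\Lambda$ times. The final tuple $W$ has length $O_\varepsilon(k/L)$, which leaves enough variables for all the tuples below. Put
$$\kappa=\Delta_W(\pi)\le\Lambda,\qquad\lambda=\Delta_W(Q)-\kappa\ge0.$$
Lemma 4.1 and (2) give
$$\lambda+\gamma\le\min\{\kappa,\ell\}. \tag{5}$$

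*Counting by edges.* The caterpillar chain with edge law $\bar Q$ is invariant over $W$. The relative entropy of the true chain from it is $\kappa+(a+t)\lambda$. Write $\Delta_j$ for $\Delta_W$ of the law of $(Z_1,\dots,Z_j)$, with $\Delta_0=0$. Taking the marginal on the leaves gives
$$\Delta_t\le\kappa+(a+t)\lambda. \tag{6}$$

*Counting by leaves.* Fix $j$. Let $\mu$ be the law of $(Z_1,\dots,Z_j)$, and take $S$ from Lemma 4.5. Define distributions of the last coordinate by
$$\phi_S=\mathbb E[\mu(\cdot\mid Z_{<j})\mid S],\qquad f_S=\mathbb E[\bar\mu(\cdot\mid Z_{<j})\mid S].$$
Here $\phi_S$ is the law of $Z_j$ given $S$. The distribution $f_S$ is invariant over $WS$, because $S$ contains $Z_{<j}$. By the chain rule and joint convexity of relative entropy,
$$\Delta_j-\Delta_{j-1}\ge\mathbb E\,D(\phi_S\|f_S).$$

Let $\psi=\log_+\big(2\pi/(f_S+u)\big)$, where $\log_+$ is the positive part of the logarithm. Then $0\le\psi\le\Lambda$. By the choice of $W$,
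$$\kappa-1\le\Delta_{WS}(\pi)\le\mathbb E_\pi\psi\le\mathbb E_{\phi_S}\psi+\Lambda\,d_{\rm TV}(\phi_S,\pi).$$
For any distributions $\phi,\phi'$ we have $\mathbb E_\phi\log_+(\phi'/\phi)\le1$. Using this twice,
$$\mathbb E_{\phi_S}\psi\le\log2+\mathbb E_{\phi_S}\log_+\frac\pi{\phi_S}+\mathbb E_{\phi_S}\log_+\frac{\phi_S}{f_S}\le D(\phi_S\|f_S)+3.$$
Averaging over $S$ gives
$$\Delta_j-\Delta_{j-1}\ge\kappa-4-\Lambda/t. \tag{7}$$

*Comparing the counts.* Sum (7) over $j$ and apply (6). With (5) and $a\le t\eta$, we obtain
$$\gamma\le\kappa-\lambda\le4+2\Lambda/t+\eta\lambda\le4L/t+\max\{0,\nu/\gamma-1\}(\ell-\gamma). \tag{8}$$
Since $4L/t<\gamma$, this forces $\nu>\gamma$. Expanding the product gives $L-4L/t\le\nu\ell/\gamma$. Hence
$$\gamma\le\nu\ell/L+4\gamma/t\le\log\Gamma+\varepsilon L.\qquad∎$$

We can now state the general bound.

**Theorem 4.7.** *For each $\varepsilon>0$ there is $c_\varepsilon$ such that the following hold whenever $q\ge2$ and $k\le n$.*

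1. *If $k\ge N^{1/3}$, then $\rho_k(n,q)\le c_\varepsilon(N/k)^{1/4+\varepsilon}$.*
2. *If $k\ge N^{1/5}$ and $n\le kq$, then $\rho_k(n,q)\le c_\varepsilon(N/k)^\varepsilon\,\Gamma$.*

*Proof.* For part 1, combine Proposition 4.6 with $g\le q$, using
$$\min\{q,n/k^2\}\le\sqrt N/k\le(N/k)^{1/4}.$$
For part 2, we have $\nu\le L/2$, so
$$\log(n/k^2)\le\nu-L/4\le\nu-\nu^2/L=\log\Gamma.\qquad∎$$

When $k\ge n$, a whole labelling can be copied between equivalent structures, so the ratio is 1. Together with Theorem 3.6, this gives our main result.

**Corollary 4.8.** *For $N^{1/3}\le k\le N$, we have $\rho_k(N)=(N/k)^{1/4+o(1)}$ as $N/k\to\infty$. The lower bound is attained by GroupUniqueGames instances. Moreover, if $q$ is a power of two, $(nq)^{1/5}\le k\le n\le kq$ and $q\to\infty$, then $\rho_k(n,q)=\Gamma\,q^{o(1)}$.*

This also limits the method of [15] in its own encoding. Suppose Duplicator wins on $\mathcal G(U_1)$ and $\mathcal G(U_2)$ using maps $x_v^a\mapsto x_v^{a+x_v}$, as in that work. The identity constraints of $\mathcal G(U)$ form the label-extended graph of $U$, up to negating labels. So Duplicator also wins on $\mathcal L(U_1)$ and $\mathcal L(U_2)$. Theorem 4.7 then applies with $N$ the number of vertices of $\mathcal G(U_1)$, whatever graph, group and constraints are used.

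### 4.4 A consequence for linear programming

Consider a 2-CSP with accept/reject constraints of total weight 1. A *perfect level-$k$ Sherali–Adams solution* is a consistent family of distributions on the labellings of each set of at most $k$ vertices, in which every constraint holds with probability 1.

**Theorem 4.9.** *Suppose that such a solution exists, and that the maximum satisfiable weight is $1/g$. Under the hypotheses of either part of Theorem 4.7, $g$ obeys the bound in that part.*

*Proof.* Let $X$ be the vertex set, and let $Q$ be the symmetrised constraint weights. In Lemma 4.2, an active star samples the labels of $F$, and then samples each proposed label in $F'$ conditionally on them. The same bound follows, and with it Lemmas 4.4 and 4.5.

Write $\mathsf H$ for entropy in the local distributions, and put
$$\kappa=\mathbb E_\pi\mathsf H(x_V\mid x_W)\le\ell,\qquad\lambda=\mathbb E_Q\mathsf H(x_{V'}\mid x_V,x_W).$$
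Sample $x_W$, and then label the other vertices independently from their conditional marginals. An event of probability 1 under $\phi$ has probability at least $e^{-D(\phi\|\phi')}$ under $\phi'$. By Jensen's inequality, the expected satisfied weight is thus at least $e^{-(\kappa-\lambda)}$. This gives (5).

Choose $W$ so that $ts$ further vertices lower $\kappa$ by at most 1. Let $\Delta_j=\mathbb E\,\mathsf H(x_{Z_1},\dots,x_{Z_j}\mid x_W)$. The chain rule along the tree gives (6). By Lemma 4.5,
$$\Delta_j-\Delta_{j-1}\ge\mathbb E\,\mathsf H(x_{Z_j}\mid x_S,x_W)\ge\kappa-1-\ell/t,$$
which implies (7). The rest of the argument is unchanged. ∎

The linear program has size $(eN/k)^{O(k)}$. So, for $g\le N^{1/6}$ and $g\to\infty$, satisfiable 2-CSPs can be distinguished from those of value below $1/g$ in time $\exp(N/g^{4-o(1)})$, on every constraint graph.

## 5 Conclusion

Random bundles on a random graph, the ingredients of Section 3.3, are as hard for counting logic as any instances can be once $k\ge N^{1/3}$. The reason is that a large gap itself forces the expansion that a random graph would have supplied.

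Two questions remain. First, is the exponent still $1/4$ when $k$ is a large constant? Our proof must copy sets of polynomial size, so it does not decide this. Second, what is the exponent in the encoding of [15], measured by the number of vertices alone? Theorem 3.6 gives at least $1/4$, and we have matched it only for label-lifted pairs played by translations, with $k\ge N^{1/3}$. We also stress that Theorem 4.7 bounds what pebble games can prove. It does not supply an FPC algorithm.

## Bibliography

[1] A. Atserias and A. Dawar. Definable inapproximability: new challenges for duplicator. *J. Logic Comput.* 29(8), 2019.

[2] B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.

[3] E. Ben-Sasson and A. Wigderson. Short proofs are narrow: resolution made simple. *J. ACM* 48(2), 2001.

[4] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. STOC 2010.

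[5] M. Charikar, M. Hajiaghayi and H. Karloff. Improved approximation algorithms for label cover problems. *Algorithmica* 61, 2011.

[6] E. Chlamtáč and P. Manurangsi. Sherali–Adams integrality gaps matching the log-density threshold. arXiv:1804.07842.

[7] E. Chlamtáč, P. Manurangsi, D. Moshkovitz and A. Vijayaraghavan. Approximation algorithms for label cover and the log-density threshold. SODA 2017.

[8] A. Dawar and B. Molnár. Undefinability of approximation of 2-to-2 games. CSL 2025.

[9] L. Hella. Logical hierarchies in PTIME. *Inform. Comput.* 129, 1996.

[10] C. Jones, A. Potechin, G. Rajendran and J. Xu. Sum-of-squares lower bounds for densest $k$-subgraph. arXiv:2303.17506.

[11] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. STOC 2000.

[12] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP 2017.

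[13] OpenAI. The Unique Games Theorem. Preprint, September 2026.

[14] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. FOCS 2008.

[15] J. Tucker-Foltz. Approximating constraint satisfaction problems symmetrically. MPhil thesis, Cambridge, 2020. arXiv:2008.03115.

[16] J. Tucker-Foltz. Inapproximability of unique games in fixed-point logic with counting. LICS 2021. arXiv:2104.04566.

## Appendix

### A Proof of Lemma 3.4 (flows have large boundaries)

Choose $dn$ edges independently. Each has a uniformly random pair of distinct endpoints and a uniformly random surjection $P_e$.

Call an edge set *$j$-anchored* if it is the support of a flow whose boundary is supported in a set $J$ of at most $j$ of its vertices, where $J$ meets every component. If such a set has $t$ edges and $p$ vertices, then $p\le\min\{2t,t+j\}$.

Fix the edges, their endpoints, the set $J$, and nonzero values $c_e$. The vectors $P_e^\top c_e$ are independent and uniform among nonzero vectors. Take a spanning forest with one vertex of $J$ in each tree. If the boundary vanishes outside $J$, then the vectors on its $p-|J|$ edges are determined by those on the other edges. The probability that some choice of $c$ works is therefore at most
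$$\min\{1,\ R^t(q/2)^{j-p}\}\le\big(R^t(q/2)^{j-p}\big)^\xi\le R^{\xi t}2^pM^{j-p}.$$

So the expected number of $j$-anchored sets with $t\le T$ edges and $p$ vertices is at most
$$\binom{dn}t\binom np\Big(\frac pn\Big)^{2t}4^pR^{\xi t}M^{j-p}\le\Big(\frac{32e^3dR^\xi}M\Big)^t\Big(\frac{pM}n\Big)^{t-p}M^j\le4^{-t}\Big(\frac p{2T}\Big)^{t-p}M^j. \tag{9}$$
The first step uses $p\le2t$, and the second uses (1).

A connected flow with zero boundary has 1-anchored support. This support has no vertex of degree one, since each $P_e^\top$ is injective, so $p\le t$. By (9), the expected number of edges in such flows of size at most $T$ is at most $M\sum_tt^24^{-t}\le M$. The expected number of edges parallel to another edge is at most $4d^2$.

Delete both kinds of edges. Since $M+4d^2\le dn/128$, at most $dn/2$ edges are deleted with probability at least $63/64$. The remaining graph is simple and has property 1.

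By property 1, a flow violating property 2 has a boundary vertex in each component, so its support is $k$-anchored. For $t>T/2$ and $p\le t+k$ we have $(p/2T)^{t-p}\le4^k$. By (9), such a flow exists with probability at most
$$2T^2\,2^{-T}(4M)^k\le2T^2\,2^{-3T/4}<\tfrac12,$$
where we used $T=8km\ge32$. Hence some outcome has all the required properties. ∎

### B Proof of Lemma 4.5 (leaves can be hidden in a random set)

For $x\in X$, put $\sigma(x)=s(\pi(x)+1/n)/2$. For a set $J$ of leaf indices, put $\Pi_J=\prod_{i\in J}\tau\sigma(Z_i)$. The hypotheses (4) imply that, for every $x$,
$$\frac{n\,\pi(x)}{\tau^2(k-2)g}\le\tau\sigma(x),\qquad(\tau g)^{-(1+\eta)}\le\tau\sigma(x). \tag{10}$$

*The leaves are spread out.* Apply Lemma 4.4 to every oriented edge $(V,V')$ of the caterpillar, with $Y=Z_J$ for every nonempty set $J$ of leaves on the side of $V$. All the conclusions hold simultaneously, except with probability at most
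$$\delta=129\tau\,2^{t+1}(t^2+t).$$
On that event, we claim that
$$p(Z_J\mid Z_j)\le\Pi_J\qquad\text{for all }j\le t\text{ and }J\subseteq\{1,\dots,j-1\}. \tag{11}$$

We use induction on $j$. Take the smallest subtree containing $Z_j$ and the leaves in $J$, and orient it towards $Z_j$. For an edge $(V,V')$ of this subtree, let $J'\subseteq J$ index the leaves behind it. Call the edge *contracting* if
$$p(Z_{J'}\mid V')\le p(Z_{J'}\mid V)/(\tau g).$$
If it is not contracting, let $i=\max J'$. Lemma 4.4, the induction hypothesis and (10) give
$$p(Z_{J'}\mid V')\le\frac{n\,\pi(Z_i)}{\tau^2(k-2)g}\,p(Z_{J'\setminus\{i\}}\mid Z_i)\le\Pi_{J'}.$$

Let $K$ be the component of $Z_j$ in the graph of contracting edges, and let $J_0\subseteq J$ index the leaves in $K$. The branches at a node are independent given its value. Multiplying the bounds above therefore gives
$$p(Z_J\mid Z_j)\le(\tau g)^{-|E(K)|}\,\Pi_{J\setminus J_0}.$$
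If $J_0$ is empty, this proves (11). Otherwise $\min J_0\le j-|J_0|$, so
$$|E(K)|\ge|J_0|+1+\lfloor j\eta\rfloor-\lfloor(j-|J_0|)\eta\rfloor\ge(1+\eta)|J_0|.$$
Now (11) follows from the second inequality in (10).

*Hiding the leaves.* For each $i<j$, draw a sequence of $s$ independent samples from $\sigma/s$, and replace a uniformly random entry by $Z_i$. Let $S$ be the set of all entries. Property 1 is immediate.

Compare this with the experiment $\mathbb P_0$ in which no replacements are made. Let $N_i(x)$ count the occurrences of $x$ in the $i$th sequence. Given $Z_j=z_j$, the likelihood ratio of the sequences with respect to $\mathbb P_0$ is
$$\sum_{z_{<j}}p(z_{<j}\mid z_j)\prod_{i<j}\frac{N_i(z_i)}{\sigma(z_i)}.$$
Let $\Xi$ be the part of this sum over tuples satisfying (11) for this $j$. Its mean under $\mathbb P_0$ is the conditional probability of such a tuple. Moreover,
$$\mathbb E_0\frac{N_i(x)N_i(x')}{\sigma(x)\sigma(x')}\le1+\frac{\mathbf 1_{x=x'}}{\sigma(x)}.$$
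Expanding the square and using (11), we get
$$\operatorname{Var}_0\Xi\le\sum_{J\ne\emptyset}\ \sum_{z_{<j}\text{ satisfying (11)}}p(z_{<j}\mid z_j)\frac{p(z_J\mid z_j)}{\prod_{i\in J}\sigma(z_i)}\le2^t\tau.$$

The full likelihood ratio is at least $\Xi$, so the total variation distance is at most $\mathbb E_0|1-\Xi|$. Averaged over $z_j$, this is at most $\delta+\sqrt{2^t\tau}$. Under $\mathbb P_0$, the set $S$ is independent of $Z_j$. The law of $(Z_j,S)$ is thus within $2\delta+2\sqrt{2^t\tau}$ of the product of its own marginals. This is at most $1/t$ when $\tau$ is small enough in terms of $t$. ∎
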